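# Shallow Neural Networks with Arbitrary Activation: Optimal Rates of Ridge Approximation on Sobolev Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a sum of $n$ ridge functions, that is, a one-hidden-layer network with freely chosen activations, approximates the Sobolev class $W^r_q$ in $L_p$ on the unit ball of $\mathbb R^d$. For $p\le q$ the order is known to be $n^{-r/(d-1)}$, and polynomials attain it. We determine the optimal exponent for all $1\le q<p\le\infty$ and all $r>d(1/q-1/p)$. For $p>2$, ridge functions beat polynomials by a power of $n$, and a second regime appears at small smoothness. For $d\ge3$ our bounds match up to constants, except at the one value of $r$ where the regimes meet. In the plane, Besicovitch sets force a logarithm: for $2\le q<p$ and large smoothness the exact order is $n^{-r}(\log n)^{1/q-1/p}$. We also obtain exact orders for sums of functions of $\ell<d/2$ linear forms.

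## 1 Introduction

Every neuron in the hidden layer of a shallow network is a ridge function $x\mapsto g(\omega\cdot x)$. Sums of ridge functions therefore set the limit of what such networks can do, however the activation is designed or trained. They are also the model class of projection pursuit. We determine their approximation power when the error is measured in a stronger norm than the smoothness, as in the uniform approximation of a function with square-integrable derivatives.

### 1.1 Ridge approximation

Let $B_\varrho$ be the ball of radius $\varrho$ about the origin in $\mathbb R^d$, $d\ge2$, and let $B=B_1$. Let $\mathcal R_n$ consist of the sums $\sum_{i=1}^n g_i(\omega_i\cdot x)$ with arbitrary directions $\omega_i$ and continuous profiles $g_i$. The problem is to find the order of

$$E_n=\sup_{\|f\|_{W^r_q(B)}\le1}\ \inf_{g\in\mathcal R_n}\|f-g\|_{L_p(B)} .\tag{1}$$

Maiorov (1999) solved it for $p=q=2$. Later work covered $p\le q$, and also $p=2$. To our knowledge, the case $q<p$ with $p\ne2$ has remained open. Here the target may concentrate on a small set, and polynomials give the upper bound $n^{-s/(d-1)}$, where

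$$s=r-d(1/q-1/p).$$

### 1.2 Powers of linear forms and derivatives

Shen, Jiao, Lin and Huang (2023) analyze rectified power unit (RePU) networks through two facts. Polynomials are exact combinations of powers of linear forms, and differentiating a network gives a network of comparable complexity.

Both facts have counterparts for ridge functions. The first lets us capture all frequencies below $n^{1/(d-1)}$. The second takes a strong form: a homogeneous differential operator $P(\partial)$ of order $k$ sends $g(\omega\cdot x)$ to $P(\omega)g^{(k)}(\omega\cdot x)$. Thus the derivatives of order $k$ of a network, of which there are about $k^{d-1}$, span a space of dimension at most $n$. We use this with $k$ proportional to the frequency of the target. Table 1 places the outcome among earlier results.

**Table 1.** Ranges in which the exponent of (1) has been determined.

| | Range | Polynomials optimal |
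|---|---|---|
| Maiorov (1999) | $p=q=2$ | yes |
| Gordon et al. (2002) | $2\le p\le q$ | yes |
| Konovalov et al. (2009) | $p=2$ | yes |
| Maiorov (2010), Geuchen et al. (2024) | $1\le p\le q$ | yes |
| This work | $1\le q<p\le\infty$ | only for $p\le2$ |

### 1.3 Our contributions

1. We find the exponent of $E_n$ whenever $q<p$ and $s>0$. It is the best exponent that a one-hidden-layer network can reach with any continuous activation.
2. For $d\ge3$ we determine $E_n$ up to constants, except for at most one value of $r$.
3. For $d=2$ we identify an unavoidable logarithmic factor and find its exact power when $q\ge2$ and the smoothness is large.
4. We give the corresponding results for multi-index functions.

Section 2 gives two algebraic properties of ridge sums, and Section 3 treats band-limited targets. Sections 4 and 5 contain the rates for Sobolev classes. Related works and remaining questions follow in Sections 6 and 7. All proofs are in the Appendix.

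## 2 Basic properties of ridge sums

### 2.1 Notation

We treat a more general class at no extra cost. Fix an integer $1\le\ell\le d/2$. From now on, $\mathcal R_n$ consists of the sums $\sum_{i=1}^n g_i(\pi_{V_i}x)$, where $\pi_{V}$ is the orthogonal projection onto an $\ell$-dimensional subspace $V$ and each $g_i$ is continuous. Ordinary ridge functions correspond to $\ell=1$.

Write $\operatorname{dist}_p$ for distance in $L_p(B)$. The sphere $S=S^{d-1}$ and the Grassmannian carry their invariant probability measures $d\omega$ and $dV$. We use $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$, and say that $f$ has *bandwidth* $\Lambda$ if $\hat f$ is supported in $B_\Lambda$. Implied constants depend only on $d,\ell,p,q,r$ unless indicated otherwise. Put

$$\kappa=\begin{cases}d-\ell,&1\le p\le2,\\ 2d/p-\ell,&2\le p\le d/\ell,\\ (d-\ell)/(p-1),&d/\ell\le p\le\infty,\end{cases}
\qquad L(\Lambda)=\begin{cases}1,&2\ell<d,\\ \log(e\Lambda),&2\ell=d.\end{cases}$$

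### 2.2 Polynomials and derivatives

The first lemma is classical; see Mhaskar (1993), Pinkus (2015) and Geuchen et al. (2024).

**Lemma 1 (Representation of polynomials).** *Every polynomial of degree at most $k$, $k\ge1$, lies in $\mathcal R_n$ for some $n\lesssim k^{d-\ell}$.*

The second provides a differential operator that annihilates a given network, yet nearly agrees with a power of the Laplacian in most directions.

**Lemma 2 (Annihilating operators).** *Let $g\in\mathcal R_n$ and $D\ge1$. There is a homogeneous polynomial $Y$ of degree $2D$ such that*

$$0\le Y\le1\ \text{ on }S,\qquad \int_SY\,d\omega\lesssim nD^{\ell-d},$$

*and $\int g\,(\Delta^D-Y(\partial))U\,dx=0$ for every $U\in C_c^\infty(\mathbb R^d)$.*

No separation of the directions and no bound on the profiles is needed. This matters because nearly parallel neurons with large weights can cancel to high order.

## 3 Approximation power of ridge sums

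A function of bandwidth $\Lambda$ needs about $\Lambda^{d-\ell}$ terms to be approximated well in $L_2$. With fewer terms the error need not be small in $L_2$, but it can be spread out.

**Theorem 3 (Band-limited functions).** *Let $2<p\le\infty$ and*

$$\gamma=\max\Big\{\frac{d-\ell}2,\ \frac d2\Big(1-\frac1p\Big)\Big\}.$$

*If $F\in L_2(\mathbb R^d)$ has bandwidth $\Lambda$ and $1\le n\le\Lambda^{d-\ell}$, then*

$$\operatorname{dist}_p(F,\mathcal R_n)\lesssim L(\Lambda)^{1/2-1/p}\big(\Lambda n^{-1/(d-\ell)}\big)^{\gamma}\,\|F\|_2 .$$

For example, let $\ell=1$ and $d\ge3$. Any fixed fraction of $\Lambda^{d-1}$ ridge functions gives uniform error $O(\|F\|_2)$, although $\|F\|_\infty$ may be as large as $\Lambda^{d/2}\|F\|_2$.

## 4 Optimal rates on Sobolev classes

Throughout this section and the next, $1\le q<p\le\infty$, $s>0$ and $n\ge2$. Define

$$\alpha_1=\frac{r-d(1/q-1/2)_+}{d-\ell},\qquad \alpha_2=\frac s\kappa,\qquad \alpha=\min\{\alpha_1,\alpha_2\},$$

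with $\alpha_2=\infty$ when $p=\infty$. For $p\le2$ we have $\alpha=\alpha_2=s/(d-\ell)$.

### 4.1 Error bounds

**Lemma 4 (Upper bounds).** *If $p\le2$, then $E_n\lesssim n^{-\alpha}$. If $p>2$ and $\alpha_1\ne\alpha_2$, then*

$$E_n\lesssim n^{-\alpha}L(n)^{\min\{1/q,1/2\}-1/p}.$$

*In all cases $E_n\lesssim n^{-\alpha}(\log n)^3$.*

**Lemma 5 (Lower bounds).** *We always have $E_n\gtrsim n^{-\alpha_1}$. If $\ell=1$ or $p\le d/\ell$, then also $E_n\gtrsim n^{-\alpha_2}$.*

Together these lemmas give the main result.

**Theorem 6 (Optimal rates of ridge approximation).** *Let $\ell=1$ and $d\ge2$. Then*

$$n^{-\alpha}\lesssim E_n\lesssim n^{-\alpha}(\log n)^3 .$$

*Moreover, $E_n\asymp n^{-\alpha}$ if $p\le2$, or if $d\ge3$ and $\alpha_1\ne\alpha_2$.*

The exponent $\alpha_2$ measures the cost of localization. The proof shows that a single bump of width $1/\Lambda$ requires at least $c\Lambda^\kappa$ ridge functions in $L_p$.

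For $W^2_2$ in the uniform norm in dimension three, the rate is $n^{-1}$, whereas polynomials give $n^{-1/4}$. For $W_2^3$ in $L_4$ in dimension ten, localization is the bottleneck. The rate is then $n^{-1/8}$, whereas polynomials give $n^{-1/18}$.

**Remark 7.** The lower bound applies to one-hidden-layer networks with any continuous activation and unrestricted weights, including RePU networks of every order. Conversely, Maiorov and Pinkus (1999) constructed a real analytic sigmoidal activation for which $3n$ neurons approximate any sum of $n$ continuous ridge functions arbitrarily well, uniformly on $B$. That activation attains the rates of Theorem 6.

### 4.2 Multi-index functions

The same two lemmas give the following.

**Theorem 8.** *Let $2\ell<d$. Then $E_n\asymp n^{-\alpha}$ in each of these cases:*

1. *$p\le2$;*
2. *$2<p\le d/\ell$ and $\alpha_1\ne\alpha_2$;*
3. *$\alpha_1<\alpha_2$.*

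## 5 Ridge approximation in the plane

The factor $L$ comes from the extent to which hyperplanes in different directions can overlap. Unit segments in the plane can overlap far more than discs in higher dimensions, and the rate reflects this.

**Theorem 9 (The planar logarithm).** *Let $d=2$, $\ell=1$ and $2\le q<p\le\infty$. Then*

$$E_n\gtrsim n^{-r}(\log n)^{1/q-1/p}.$$

*If $r<(p-1)s$, in particular if $p=\infty$, this is the exact order.*

For example, $W^2_2$ is approximated uniformly on the disc with exact order $n^{-2}\sqrt{\log n}$.

## 6 Related works

### 6.1 Ridge functions and shallow networks

The papers in Table 1 are the closest to ours. Konovalov et al. (2009) obtained their $L_2$ lower bounds from radial functions, whose planar theory is due to Oskolkov (1997). Our bound $E_n\gtrsim n^{-\alpha_1}$ for $\ell=1$ is essentially contained in these works, and we include a short proof. The new ingredients are Theorem 3, the localization bound for $p>2$, and Theorem 9.

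For a fixed RePU activation, Sobolev approximation has been studied by Mao, Siegel and Xu (2024), He and Tian (2026), and Li, Liu and Shi (2026). There a neuron has finitely many parameters, and the benchmark rate is $n^{-r/d}$.

### 6.2 Sources of the methods

Annihilating ridge functions by polynomials that vanish on their directions is classical (Pinkus, 2015). The polynomial $Y$ is a spherical version of the signal polynomial of super-resolution (Catala et al., 2022).

Sampling an integral representation goes back to Maurey and Barron (1993). Repeatedly truncating a residual is the device of Lyubarskii and Vershynin (2010). Lemma 10 is a dual form of estimates of Oberlin and Stein (1982) and, in the plane, Córdoba (1977). Theorem 9 uses a Besicovitch set in the manner of Fefferman (1971).

## 7 Conclusions

Together with the known case $p\le q$, Theorem 6 gives the exponent of ridge approximation for every compact embedding $W^r_q\subset L_p$ with $1\le p,q\le\infty$.

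Some finer questions remain. For $p>2$, our bounds differ by logarithms when $\alpha_1=\alpha_2$, and in the planar cases whose order is not given by Theorem 9. For multi-index functions, we have not determined the exponent when $\ell\ge2$, $p>d/\ell$ and $\alpha_2<\alpha_1$. We have not treated $\ell>d/2$, where our method calls for Kakeya-type estimates beyond the reach of Plancherel's theorem.

## Appendix A: Proofs

Facts (F1)–(F5) and Lemmas 10 and 11 are in Appendix B. Let $H_k$ denote the space of homogeneous polynomials of degree $k$.

### Proof of Lemma 1

Let $\ell=1$. The powers $(\omega\cdot x)^k$ span $H_k$, so $\dim H_k\lesssim k^{d-1}$ of them form a basis. Since $\partial_1$ maps $H_j$ onto $H_{j-1}$, the lower powers of the same forms span every $H_j$ with $j<k$.

For general $\ell$, apply this in the first $d-\ell+1$ variables, treating the other $\ell-1$ variables as parameters. $\square$

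### Proof of Lemma 2

Give $H_D$ the inner product of $L_2(S)$, and let $M=\dim H_D\asymp D^{d-1}$. The polynomials vanishing on $V_1\cup\dots\cup V_n$ form a subspace of codimension $k\lesssim nD^{\ell-1}$. Choose an orthonormal basis $P_1,\dots,P_M$ of $H_D$ whose last $M-k$ members span this subspace.

The sum $\sum_{j\le M}P_j^2$ does not depend on the orthonormal basis. It is therefore rotation invariant, and equals $M$ on $S$. Put

$$Y=M^{-1}\sum_{j\le k}P_j^2 .$$

Then $0\le Y\le1$ on $S$ and $\int_SY=k/M$. Also, $|\xi|^{2D}-Y(\xi)$ vanishes on every $V_i$.

In coordinates adapted to $V_i$, every term of $\Delta^D-Y(\partial)$ thus contains a derivative along $V_i^\perp$. Integrating first over $V_i^\perp$ shows that the $i$th summand of $g$ contributes zero. $\square$

### Proof of Theorem 3

Assume $\|F\|_2=1$, and write

$$N=n^{1/(d-\ell)},\quad u=\Lambda/N\ge1,\quad \rho=d/\ell\ge2,\quad \beta=d(1/2-1/p),\quad L=L(\Lambda).$$

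Checking $p\le\rho$ and $p\ge\rho$ separately gives $\gamma-\beta=\kappa\gamma/(d-\ell)$. Equivalently,

$$u^\gamma=\Lambda^\beta(\Lambda^\kappa/n)^{\gamma/(d-\ell)}.\tag{2}$$

**Claim.** For each $\delta\in(0,1)$ there are $g\in\mathcal R_n$ and a function $F'$ of bandwidth $2\Lambda$ such that

$$\|F'\|_2\le\delta,\qquad \|F-g-F'\|_{L_p(B)}\le C_\delta L^{1/2-1/p}u^\gamma .\tag{3}$$

If $n<\Lambda^\kappa$, take $g=F'=0$. Indeed, (F3) and (2) give $\|F\|_p\lesssim\Lambda^\beta\le u^\gamma$. We therefore assume $n\ge\Lambda^\kappa$.

**Step 1: a random ridge sum.** By (F4), $F=\int G_V\,dV$, where

$$G_V(x)=c\int_V\hat F(\xi)|\xi|^{d-\ell}e^{i\xi\cdot x}d\xi .$$

For almost every $V$, this is a real continuous function of $\pi_Vx$. Put $a(V)=\int_VG_V^2$ and $\bar a=\int a(V)\,dV$. Plancherel's theorem, (F4) and (F3) give

$$\bar a\lesssim\Lambda^{d-\ell},\qquad \|G_V\|_\infty^2\lesssim\Lambda^\ell a(V).$$

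Draw $V_1,\dots,V_n$ independently with density $w=(1+a/\bar a)/2$, and put

$$g=\frac1n\sum_{i=1}^n\frac{G_{V_i}}{w(V_i)},\qquad Z=F-g .$$

Since $w\ge(a/\bar a)^{1/2}$, we have $\|Z\|_\infty\lesssim\Lambda^{d/2}$. For the same reason, $Z(x)$ is a sum of $n$ independent centered variables bounded in absolute value by

$$y=C\Lambda^{d/2}/n=Cu^{d/2}N^{-(d-2\ell)/2}\le Cu^{d/2}.\tag{4}$$

The function $\mu_V=G_V^2/(2\bar a\,w(V))$ on $V$ is nonnegative, has integral at most one, and has bandwidth $2\Lambda$. So Lemma 10 applies to $\Phi(x)=\int\mu_V(\pi_Vx)\,dV$. The variance of $Z(x)$ satisfies

$$v(x)\le2\bar a\,\Phi(x)/n\lesssim u^{d-\ell}\Phi(x).\tag{5}$$

**Step 2: the large values have little energy.** For a large constant $K$, put

$$\lambda^2=K^2Lu^d,\qquad t_0=K^2Lu^\ell .$$

By (4), we may assume $\lambda\ge(d+1)y$. Bennett's inequality gives $\mathbb P(|Z(x)|\ge t)\le2(ev/(ty'))^{t/y'}$ for every $y'\ge y$. For $t\ge\lambda$ take $y'=t/(d+1)$, which yields

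$$\mathbb P(|Z(x)|\ge t)\lesssim(v/t^2)^{d+1}.$$

Integrating this tail, and using also $\mathbb EZ^2=v$ and (5), we obtain

$$\mathbb E\big[Z(x)^2\mathbf 1_{|Z(x)|>\lambda}\big]\lesssim\lambda^2\min\{\Phi(x)/t_0,\ (\Phi(x)/t_0)^{d+1}\}.$$

Since $1<\rho<d+1$, the weak-type bound of Lemma 10 gives

$$\mathbb E\int_{B_2}Z^2\mathbf 1_{|Z|>\lambda}\lesssim\lambda^2Lt_0^{-\rho}=K^{2-2\rho}L^{2-\rho}\le K^{-2},\tag{6}$$

with a constant independent of $K$.

**Step 3: the remaining values are small in $L_p$.** Constants in this step may depend on $K$. Let $Z_0=Z\mathbf 1_{|Z|\le\lambda}$. For $p=\infty$ we have $\|Z_0\|_\infty\le\lambda\lesssim L^{1/2}u^\gamma$.

For $p<\infty$, Rosenthal's inequality gives $\mathbb E|Z|^p\lesssim v^{p/2}+y^{p-2}v$. Combining this with $|Z_0|\le\lambda$, (5) and $\int_{B_2}\Phi\lesssim1$,

$$\mathbb E\int_{B_2}|Z_0|^p\lesssim u^{(d-\ell)p/2}\int_{B_2}\min\{\Phi,t_0\}^{p/2}+y^{p-2}u^{d-\ell}.\tag{7}$$

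Lemma 10 shows that $\int_{B_2}\Phi^{\rho/2}\lesssim1$: use the $L_1$ bound if $\rho=2$, and the weak-type bound with $L=1$ if $\rho>2$. There are two cases.

- If $p\le\rho$, the first term of (7) is $O(u^{\gamma p})$. By (4), the second is $O\big(u^{\gamma p}(\Lambda^\ell/n)^{(p-2)/2}\big)$. Here $\Lambda^\ell\le\Lambda^\kappa\le n$.
- If $p\ge\rho$, use $\min\{\Phi,t_0\}^{p/2}\le t_0^{(p-\rho)/2}\Phi^{\rho/2}$. The first term is then $O(L^{(p-2)/2}u^{\gamma p})$. The second is $O\big(u^{\gamma p}(\Lambda/N^{p-1})^{(d-2\ell)/2}\big)$, and $n\ge\Lambda^\kappa$ says exactly that $\Lambda\le N^{p-1}$.

Thus (7) is $O(L^{(p-2)/2}u^{\gamma p})$ in both cases. By Markov's inequality, one realization satisfies this bound and (6) simultaneously, up to a factor of three.

Let $k_\Lambda$ be the kernel of (F3). Since $Z$ has bandwidth $\Lambda$,

$$Z=k_\Lambda*\big((Z-Z_0)\mathbf 1_{B_2}\big)+k_\Lambda*(Z_0\mathbf 1_{B_2})+k_\Lambda*(Z\mathbf 1_{B_2^c}).$$

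Call the first term $F'$. It has bandwidth $2\Lambda$ and $\|F'\|_2\le C/K$, which is at most $\delta$ for large $K$. The second term has the required $L_p$ bound by Young's inequality. On $B$, the third is at most $C\Lambda^{d/2}\int_{|x|\ge1}|k_\Lambda|\lesssim1$. This proves the Claim.

**Step 4: iteration.** Take $\delta=4^{-d}$, $F_0=F$ and $n_j=\lfloor n2^{-j-1}\rfloor$. While $n_j\ge1$, apply the Claim, rescaled, to $F_j$ with bandwidth $2^j\Lambda$ and $n_j$ terms. Call the new function $F_{j+1}$.

Then $\|F_j\|_2\le4^{-dj}$. At step $j$ the ratio $u$ is replaced by a number at most $4^{j+1}u$, and $L$ by a number at most $(j+1)L$. Since $\gamma\le d/2$, the errors in (3) sum to $O(L^{1/2-1/p}u^\gamma)$. At most $n$ terms are used in total.

The process stops at an index $J$ with $2^{J+1}>n$. By (F3),

$$\|F_J\|_p\lesssim(2^J\Lambda)^\beta4^{-dJ}\lesssim\Lambda^\beta n^{-d}\le u^\beta\le u^\gamma .\qquad\square$$

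### Proof of Lemma 4

It suffices to use $O(n)$ terms. Decompose $f=\sum_jf_j$ as in (F1). By (F3), $\|f_j\|_p\lesssim2^{-js}$. Let $N=n^{1/(d-\ell)}$, and let $j_0$ be the least index with $2^{j_0}\ge N$.

**Low frequencies.** The sum $\sum_{j<j_0}f_j$ has bandwidth $N$ and supremum $O(N^d)$. By Bernstein's inequality along lines, its Taylor polynomial of degree $k=\lceil6N\rceil$ approximates it on $B$ within

$$CN^dN^{k+1}/(k+1)!\lesssim N^d2^{-N}.$$

By Lemma 1, this polynomial uses $O(n)$ terms. Dropping the other blocks costs $O(N^{-s})$, which proves the case $p\le2$.

**One block.** Now let $p>2$, and put

$$\theta=\min\Big\{1,\frac{1/q-1/p}{1/2-1/p}\Big\},\qquad \nu=\frac{\theta\gamma}{d-\ell}\le1,\qquad \tau=\theta\Big(\frac12-\frac1p\Big).$$

Note that $\tau=\min\{1/q,1/2\}-1/p$.

Let $F$ have bandwidth $\Lambda$ and $\|F\|_q\le1$. Let $1\le m\le\Lambda^{d-\ell}$, and put $A=L(\Lambda)^{1/2-1/p}(\Lambda m^{-1/(d-\ell)})^\gamma$. If $q\le2$, Theorem 3 and (F3) give

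$$\operatorname{dist}_p(F,\mathcal R_m)\lesssim A\Lambda^{d(1/q-1/2)}.$$

If $q>2$, write

$$F=k_\Lambda*(F\mathbf 1_{|F|>t})+k_\Lambda*(F\mathbf 1_{|F|\le t}).$$

The first part has bandwidth $2\Lambda$ and $L_2$ norm $O(t^{1-q/2})$. The second has $L_p$ norm $O(t^{1-q/p})$. Applying Theorem 3 to the first part and choosing $t^{q(1/2-1/p)}=A$ gives $\operatorname{dist}_p(F,\mathcal R_m)\lesssim A^\theta$.

In both cases, (2) yields

$$\operatorname{dist}_p(f_j,\mathcal R_m)\lesssim2^{-js}L(2^j)^\tau\Big(\frac{2^{j\kappa}}{m+1}\Big)^\nu,\qquad j\ge j_0,\quad 0\le m\le n.\tag{8}$$

For $m=0$, this follows from the bound on $\|f_j\|_p$.

**Summation.** Direct calculation gives

$$\alpha_1=\nu+\frac{s-\kappa\nu}{d-\ell},\qquad \alpha_2=\nu+\frac{s-\kappa\nu}{\kappa}.$$

Since $\kappa<d-\ell$, the sign of $\alpha_2-\alpha_1$ is that of $s-\kappa\nu$. When $\kappa>0$, let $j_1\ge j_0$ be the least index with $2^{j_1\kappa}\ge n$. Assign $m_j$ terms to $f_j$ as follows, with $\varepsilon>0$ sufficiently small.

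- If $s>\kappa\nu$, take $m_j=\lfloor n2^{-\varepsilon(j-j_0)}\rfloor$. The sum of (8) is dominated by $j=j_0$ and is $O(n^{-\alpha_1}L(n)^\tau)$.
- If $s<\kappa\nu$, take $m_j=\lfloor n2^{-\varepsilon(j_1-j)}\rfloor$ for $j\le j_1$, and zero afterwards. The sum is dominated by $j=j_1$ and is $O(n^{-\alpha_2}L(n)^\tau)$.
- If $s=\kappa\nu$, take $m_j=\lfloor n/(j_1+1)\rfloor$ for $j\le j_1$, and zero afterwards. The sum is $O(n^{-\alpha}(\log n)^{1+\nu+\tau})$.

In each case $\sum_jm_j\lesssim n$. $\square$

### Proof of Lemma 5

Take $m$ large, and let $\Lambda\asymp m$, $\varphi$ and $T_P$ be as in Lemma 11. Given $g\in\mathcal R_n$, choose $Y$ by Lemma 2 with $D=m$, and put $\epsilon=\int_SY\lesssim n\Lambda^{\ell-d}$.

**A bump.** Assume that $p<\infty$, and that $\ell=1$ or $p\le d/\ell$. Let $p'$ be the conjugate exponent. The function $h=\varphi-T_Y\varphi$ is supported in $B$, and $\int gh=0$ by Lemmas 2 and 11.

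Formula (12) gives the first and third bounds below. The second follows from Plancherel's theorem, since $\varphi$ is radial and $Y^2\le Y$:

$$\|T_Y\varphi\|_1\lesssim\Lambda^{d-1}\epsilon,\qquad \|T_Y\varphi\|_2\lesssim(\Lambda^d\epsilon)^{1/2},\qquad \|T_Y\varphi\|_\infty\lesssim\Lambda^d\epsilon .$$

For $p\le2$, interpolate the last two bounds. For $2\le p\le d/\ell$, use the second alone. For $\ell=1$ and $p\ge d$, interpolate the first two. In these three cases we get, respectively,

$$\|T_Y\varphi\|_{p'}\lesssim\Lambda^{d/p}(n/\Lambda^\kappa)^{b},\qquad b=\tfrac1p,\quad \tfrac12,\quad 1-\tfrac1p .\tag{9}$$

Let $f=\Lambda^{-d}\varphi$. Lemma 11 and (F2) give

$$\int f\varphi\gtrsim1,\qquad \|f\|_p\lesssim\Lambda^{-d/p},\qquad \|\varphi\|_{p'}\lesssim\Lambda^{d/p},\qquad \|f\|_{W^r_q}\lesssim\Lambda^{r-d/q}.$$

Choose $m$ so that $\Lambda\asymp n^{1/\kappa}$ and $n/\Lambda^\kappa$ is below a small constant. By (9), $\int fh\gtrsim1$ and $\|h\|_{p'}\lesssim\Lambda^{d/p}$. Hence

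$$\|f-g\|_{L_p(B)}\ge\frac{\int(f-g)h}{\|h\|_{p'}}\gtrsim\Lambda^{-d/p}.$$

The function $f$ does not depend on $g$. After normalizing it, we obtain $E_n\gtrsim\Lambda^{-s}\asymp n^{-\alpha_2}$.

For $p\le2$ this also gives $E_n\gtrsim n^{-\alpha_1}$, since $\alpha_2\le\alpha_1$. For $q<2<p$, the same conclusion follows by applying the result in $L_2(B)$.

**A radial wave.** It remains to prove $E_n\gtrsim n^{-r/(d-\ell)}$ when $2\le q<p$. In the notation of Lemma 11, choose $\tau_0$ with $\hat\eta(\tau_0e_1)=1/2$. Fix a nonzero $\zeta\in C_c^\infty(1/4,1/2)$, and put

$$w(x)=\zeta(|x|)\cos(\tau_0\Lambda|x|),\qquad f=\varphi*w .$$

By (F2), $\|f\|_{W^r_q}\lesssim\Lambda^r$. For $1/4\le|x|\le1/2$,

$$w(x-z/\Lambda)=\zeta(|x|)\cos\big(\tau_0\Lambda|x|-\tau_0z\cdot x/|x|\big)+O\big((1+|z|^2)/\Lambda\big).$$

Integrating against $\psi_m(z)$ gives $f(x)=Q_m(1/2)w(x)+O(1/\Lambda)$ on this annulus. Thus $\|f\|_2\gtrsim1$ for large $m$.

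Since $f=\Delta^m(U*w)$, the function $h=f-T_Yf$ is supported in $B$ and satisfies $\int gh=0$. Since $f$ is radial,

$$\int fh=(1-\epsilon)\|f\|_2^2,\qquad \|h\|_2\le\|f\|_2 .$$

Choose $\Lambda\asymp n^{1/(d-\ell)}$ so that $\epsilon\le1/2$. Then $\|f-g\|_{L_p(B)}\gtrsim\|f-g\|_{L_2(B)}\gtrsim1$, and $E_n\gtrsim\Lambda^{-r}$. $\square$

### Proof of Theorem 9

Here $\alpha_1=r$ and $\alpha_2=(p-1)s$, so the upper bound is in Lemma 4. For the lower bound, use Lemma 11 with $m=8k$, where $k$ is a large fixed multiple of $n$. Constants in Step 1 and in the first inequality of (11) do not depend on this multiple.

**Step 1: wave packets on a Besicovitch set.** Write $\omega=(\cos t,\sin t)$, and let

$$J_j(\omega)=\Big(\frac{\sin k(t-t_j)}{k\sin(t-t_j)}\Big)^8,\qquad t_j=\frac{C_1j}k\in[0,\pi/2].$$

Each $J_j$ is the restriction to $S$ of a homogeneous polynomial of degree $8(k-1)$. It satisfies $J_j\le\min\{1,|k\sin(t-t_j)|^{-8}\}$.

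Fix $C_1$ large. Then $\sum_jJ_j\lesssim1$. Moreover, within distance $c/k$ of $t_j$ we have $J_j\ge1/2$ and $\sum_{i\ne j}J_i\le1/4$.

Let $\omega_j$ be the direction of angle $t_j$, and let $z_j$ be the center of the segment perpendicular to $\omega_j$ in (F5). Put

$$H(x)=\sum_j(T_{J_j}\varphi)(x-z_j).$$

Then $|\hat H|\lesssim|\hat\varphi|$ everywhere. Also $|\hat H|\ge|\hat\varphi|/4$ on a set of directions whose measure is bounded below.

**Step 2: the target.** Define $F$ by $\hat F(\xi)=\chi(\hat\eta(\xi/\Lambda))\hat H(\xi)$. It has bandwidth $O(\Lambda)$ and $\|F\|_2\lesssim\Lambda$. By Theorem 3, there is $g_0\in\mathcal R_n$ with

$$\|F-g_0\|_{L_q(B)}\lesssim\Lambda(\log\Lambda)^{1/2-1/q}.$$

For $q=2$, take $g_0=0$.

Let $\eta_\Lambda=\Lambda^2\eta(\Lambda\,\cdot)$. Fix $\zeta\in C_c^\infty(B_{3/4})$ equal to one on $B_{1/2}$, and put $f=\zeta\cdot\big(\eta_\Lambda*(F-g_0)\big)$. By (F2),

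$$\|f\|_{W^r_q}\lesssim\Lambda^{r+1}(\log\Lambda)^{1/2-1/q}.\tag{10}$$

**Step 3: the annihilator.** Let $g\in\mathcal R_n$. Apply Lemma 2 with $D=m/2$ to $g+\eta_\Lambda*g_0\in\mathcal R_{2n}$, and put

$$h(x)=\sum_j\big(T_{(1-Y)J_j}\varphi\big)(x-z_j).$$

The multiplier $(1-Y)J_j$ is the restriction of $(|\xi|^{2D}-Y)J_j$, which has even degree at most $2m$. By Lemmas 2 and 11, $h$ is supported in $B_{1/2}$ and annihilates $g+\eta_\Lambda*g_0$.

Since $\hat h=(1-Y)\hat H$, we have $\|h\|_2\lesssim\Lambda$. Plancherel's theorem and Step 1 give

$$\int(f-g)h=c\int(\hat\eta\,\chi(\hat\eta))(\xi/\Lambda)\,\big(1-Y(\xi/|\xi|)\big)|\hat H(\xi)|^2d\xi\ge\Lambda^2(c'-Cn/\Lambda)\gtrsim\Lambda^2 .\tag{11}$$

Here we used that $Q_m\ge1/2$ on a fixed neighborhood of $1/2$ for large $m$.

**Step 4: concentration.** Let $\delta=\Lambda^{-1/2}$. Suppose $|x|\le c_0$ and $|\omega_j\cdot x|>\delta$. For every $\omega$, either $|\sin(t-t_j)|\ge\delta/4$ or $|\omega\cdot x|\ge\delta/2$. Formula (12) therefore gives

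$$|T_{(1-Y)J_j}\varphi(x)|\lesssim\Lambda^2(\Lambda\delta)^{-8}=\Lambda^{-2}.$$

Hence $|h|\lesssim1$ outside the $\delta$-neighborhood of the set in (F5). This neighborhood has area $O(1/\log\Lambda)$, so Hölder's inequality gives

$$\|h\|_{p'}\lesssim\Lambda(\log\Lambda)^{-(1/2-1/p)}.$$

By (11), $\operatorname{dist}_p(f,\mathcal R_n)\gtrsim\Lambda(\log\Lambda)^{1/2-1/p}$. Dividing by (10) completes the proof. $\square$

## Appendix B: Definitions and Supporting Lemmas

### B.1 Definitions and standard facts

For noninteger $r$, $W^r_q$ denotes the Sobolev–Slobodeckij space. See Triebel (1983) for (F1)–(F3).

**(F1)** By extension and the embedding into $B^r_{q,\infty}$, every $f$ in the unit ball of $W^r_q(B)$ is the restriction of a sum $\sum_{j\ge0}f_j$. Here $f_j$ has bandwidth $2^j$ and $\|f_j\|_{L_q(\mathbb R^d)}\lesssim2^{-jr}$.

**(F2)** If $\Lambda\ge1$ and $\|\partial^\mu f\|_{L_q(B)}\le M\Lambda^{|\mu|}$ for all $|\mu|\le\lceil r\rceil$, then $\|f\|_{W^r_q(B)}\lesssim M\Lambda^r$.

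**(F3)** If $F$ has bandwidth $\Lambda$ on $\mathbb R^k$ and $a\le b$, then $\|F\|_b\lesssim\Lambda^{k(1/a-1/b)}\|F\|_a$. On $\mathbb R^d$ we also have $F=k_\Lambda*F$, where $k_\Lambda=\Lambda^dk_1(\Lambda\,\cdot)$ and $\hat k_1\in C_c^\infty(B_2)$ is a fixed real radial function equal to one on $B_1$.

**(F4)** By polar coordinates and rotation invariance,

$$\int_{\mathbb R^d}G(\xi)\,d\xi=c_{d,\ell}\int\!\!\int_VG(\xi)|\xi|^{d-\ell}d\xi\,dV .$$

**(F5)** (Keich, 1999, after rescaling.) There are $c_0\in(0,1/4]$ and a compact subset of $B_{1/4}\subset\mathbb R^2$ that contains a segment of length $2c_0$ in every direction, and whose $\delta$-neighborhood has area $O(1/\log(1/\delta))$ for $0<\delta<1/2$. We use the same number $c_0$ in every dimension.

### B.2 Supporting lemmas

**Lemma 10.** *Let $\Lambda\ge1$. Let $\mu_V\ge0$ be a measurable family of functions on the $\ell$-dimensional subspaces $V$, each with integral at most one and bandwidth $2\Lambda$. Then $\Phi(x)=\int\mu_V(\pi_Vx)\,dV$ satisfies*

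$$\int_{B_2}\Phi\lesssim1,\qquad |\{x\in B_2:\Phi(x)>t\}|\lesssim L(\Lambda)\,t^{-d/\ell}\quad(t>0).$$

*Proof.* The first bound is Fubini's theorem. Let $E$ be the set in the second bound, and assume $|E|>0$. Since $|\hat\mu_V|\le1$, Fourier inversion on $V$ and (F4) give

$$t|E|\le\int_E\Phi\lesssim\int_{|\xi|\le2\Lambda}|\hat{\mathbf 1}_E(\xi)|\,|\xi|^{\ell-d}d\xi .$$

Split the integral at $\varrho=|E|^{-1/d}\gtrsim1$. The inner part is $O(|E|\varrho^\ell)=O(|E|^{1-\ell/d})$. By the Cauchy–Schwarz inequality and Plancherel's theorem, the outer part is at most

$$C|E|^{1/2}\Big(\int_{\varrho<|\xi|\le2\Lambda}|\xi|^{2\ell-2d}d\xi\Big)^{1/2}\lesssim L(\Lambda)^{1/2}|E|^{1-\ell/d}.$$

The claim follows, since $L(\Lambda)=1$ unless $d/\ell=2$. $\square$

We finally construct a bump with compact support and with a number of vanishing moments proportional to its frequency.

Let $\eta=\eta_0*\eta_0$, where $\eta_0\in C_c^\infty(B_{1/2})$ is a radial probability density. Then $0\le\hat\eta\le1$. Fix a smooth $\chi\ge0$ supported in $[1/3,2/3]$ with $\chi(1/2)=1$. Let

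$$Q_m(t)=\sum_{j=0}^{3m}\chi\Big(\frac j{3m}\Big)\binom{3m}jt^j(1-t)^{3m-j}$$

be its Bernstein polynomial, so that $Q_m\to\chi$ uniformly. Define

$$\hat\psi_m=Q_m(\hat\eta),\qquad \Lambda=3m/c_0,\qquad \varphi=\Lambda^d\psi_m(\Lambda\,\cdot).$$

For a function $P$ on $S$, let $T_P$ be the Fourier multiplier with symbol $P(\xi/|\xi|)$.

**Lemma 11.** *For large $m$, the functions $\psi_m$ are radial, form a bounded set in the Schwartz class, and satisfy $\|\psi_m\|_2\gtrsim1$. Moreover, $\varphi=\Delta^mU$ for a smooth $U$ supported in the closure of $B_{c_0}$. If $P$ is a homogeneous polynomial of degree $2D\le2m$, then $T_P\varphi=P(\partial)\Delta^{m-D}U$ and*

$$T_P\varphi(x)=\Lambda^d\int_SP(\omega)\Psi_m(\Lambda\omega\cdot x)\,d\omega,\qquad |\Psi_m(t)|\lesssim(1+|t|)^{-8}.\tag{12}$$

*Proof.* Bernstein polynomials satisfy $\|Q_m^{(k)}\|_{L_\infty[0,1]}\le\|\chi^{(k)}\|_\infty$ for every $k$. Since $Q_m(0)=0$ and $\hat\eta$ is a Schwartz function, the Schwartz bounds follow from the chain rule. The lower bound on $\|\psi_m\|_2$ follows from $Q_m\to\chi$.

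The support of $\chi$ gives $Q_m(t)=t^m(1-t)^mR(t)$ with $\deg R\le m$. By Newton's theorem, $\delta_0-\eta=\Delta\Gamma$ for an integrable $\Gamma$ supported in the closed unit ball. Hence $\psi_m$ is $\Delta^m$ applied to the function with Fourier transform $\hat\Gamma^m\hat\eta^mR(\hat\eta)$. That function is smooth and vanishes outside the ball of radius $3m$. Rescaling gives $U$, and the differential formula for $T_P\varphi$ follows by taking Fourier transforms.

Since $P$ is even, polar coordinates give (12) with

$$\Psi_m(t)=c\int_{\mathbb R}\hat\psi_m(\tau e_1)|\tau|^{d-1}e^{i\tau t}d\tau .$$

Integrate by parts eight times on each half-line. The boundary terms vanish because $\hat\psi_m$ vanishes to order $2m$ at the origin. The remaining integrals are bounded uniformly in $m$. $\square$
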